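# Group sparse recovery in impulsive noise without smoothing: linearized ADMM converges generically exactly when $p>0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the linearized alternating direction method of multipliers (ADMM) for group sparse recovery with an $l_p$ data fidelity. For $0\le p<1$, the existing convergence guarantee requires the regularizer to be smoothed. We determine when the unsmoothed iteration converges. For $0<p<1$, every signal, every noise vector and almost every sensing matrix, it converges to a critical point from any initial value once the fixed penalty parameter is large enough. For the $l_1$ regularizer there are no exceptional data. Neither restriction can be removed. With groups of size two, there are data for which the iteration can oscillate forever at every large penalty. For $p=0$, there is an open set of data with attracting periodic orbits at arbitrarily large penalties, even for the $l_1$ regularizer.

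**Keywords.** Alternating direction method of multipliers; group sparse; impulsive noise; nonconvex optimization; limit cycles.

**AMS Classification (2010):** 90C26, 65K05, 94A12, 37G15

## 1 Introduction

Compressed sensing seeks a sparse signal $x\in\mathbb R^N$ from measurements
$$b=\Phi x+z,\qquad \Phi\in\mathbb R^{n\times N}.$$
Least squares fitting is unreliable when the noise $z$ is impulsive. Yang and Zhang [1] therefore measured the residual in the $l_1$-norm, and Wen et al. [2] used the $l_p$-norm with $0\le p<2$. For signals whose nonzero entries occur in groups $g_1,\dots,g_k$, Huang, Zhang, Wang and Wang [3] proposed
$$\min_x\ \|x\|_{2,\mathcal I}+\frac1\nu\|\Phi x-b\|_p^p,\qquad \|x\|_{2,\mathcal I}=\sum_{j=1}^k\|x_{g_j}\|_2. \tag{1.1}$$

For $1\le p<2$, they proved convergence of a linearized ADMM that uses only thresholding and matrix–vector products. For $p<1$, where their best reconstructions occur, they followed [2] and smoothed the regularizer to $\sum_j(\epsilon^2+\|x_{g_j}\|_2^2)^{1/2}$. This changes the model, replaces group thresholding by a linear system, and leads to a penalty of order at least $1/\epsilon$. We ask whether the original iteration needs to be changed at all.

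The standard theory of nonconvex ADMM assumes that one block has a Lipschitz gradient [4–6], and a cycling example is given in [4]. Without smoothness, Barber and Sidky [7] assume restricted strong convexity, while Yuan [8] increases the penalty and decreases a smoothing parameter. Zhang and Luo [9] treat polyhedral constraints through a dual error bound and an additional averaging step. The recent preprint [10] studies cluster points and complexity of fixed-parameter ADMM with a nonsmooth second block. Atenas and Solodov [11] study splitting methods without smoothness or weak convexity. As far as we know, these works do not give convergence of the unsmoothed iterates for (1.1). Here the fidelity is not Lipschitz, the regularizer is not polyhedral, and linearization removes the usual a priori bound on the multipliers.

Our contributions are as follows. Firstly, for $0<p<1$ we prove global convergence for almost all data, and for all data when the groups are singletons. Secondly, we show that generic convergence is false at $p=0$. Thirdly, we show that exceptional data exist for every $0<p<1$ once groups of size two are allowed.

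Section 2 collects known facts, Section 3 studies the critical points of (1.1), and Section 4 recalls the algorithm. Convergence is proved in Section 5. Section 6 presents the two counterexamples, and Section 7 concludes.

## 2 Some preliminaries

Throughout, $\Phi$ has rank $n$, the groups partition $\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean or spectral norm, and $f=\|\cdot\|_{2,\mathcal I}$. We write $\Phi_T$ for the rows indexed by $T$, and $\Phi_{T,S}$ for their restriction to a set $S$ of groups. For any sequence, $\Delta a^t=a^{t+1}-a^t$.

Let $s>0$, and let $v\in\mathbb R$ minimize $|v|^p/\nu+(v-\zeta)^2/(2s)$. The known thresholding formulas [12], [3, Section 2] give the following.

a. $p=0$. Put $\sigma=\sqrt{2s/\nu}$. Then $v=0$ if $|\zeta|<\sigma$, and $v=\zeta$ if $|\zeta|>\sigma$.

b. $0<p<1$. Put $\phi=(2s(1-p)/\nu)^{1/(2-p)}$ and $\psi(v)=(p/\nu)|v|^{p-1}\operatorname{sign}v$. Then $|v|\le|\zeta|$, $|\zeta-v|\le\phi/(1-p)$, and
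$$v\ne0\ \Longrightarrow\ |v|\ge\phi\ \text{ and }\ \zeta-v=s\psi(v). \tag{2.1}$$
Note that $\phi\to0$ and $\phi/s\to\infty$ as $s\to0$.

For $\xi\in\partial f(x)$, $\xi'\in\partial f(x')$ and each group $g$,
$$\langle\xi'_g-\xi_g,x'_g-x_g\rangle\ge\langle\xi'_g-\xi_g,x'_g\rangle\ge\tfrac12\|x'_g\|\,\|\xi'_g-\xi_g\|^2. \tag{2.2}$$
Indeed, $\langle\xi_g,x_g\rangle=\|x_g\|\ge\langle\xi'_g,x_g\rangle$, and the middle term equals $\|x'_g\|(1-\langle\xi_g,\xi'_g\rangle)$.

We also use [13, Theorem 2.9], combined with the Kurdyka–Łojasiewicz inequality of [14].

**Lemma 2.1.** *Let $\Psi$ be continuous and definable in the real exponential field. Suppose that a bounded sequence satisfies, for some $c,C>0$,*
$$\Psi(X^{t+1})\le\Psi(X^t)-c\|\Delta X^t\|^2,\qquad \operatorname{dist}(0,\partial\Psi(X^{t+1}))\le C\|\Delta X^t\|.$$
*Then $\sum_t\|\Delta X^t\|<\infty$.*

## 3 Analysis on the critical points

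Let $0<p<1$. A point $\bar x$ with residual $\bar r=\Phi\bar x-b$ is *critical*, with *multiplier* $q$, if
$$-\Phi^\top q\in\partial f(\bar x),\qquad q_i=\psi(\bar r_i)\ \text{ whenever }\bar r_i\ne0.$$
Put $T=\{i:\bar r_i=0\}$ and $S=\{j:\bar x_{g_j}\ne0\}$. We call a critical point *regular* if at least one of the following holds:

(R1) $\Phi_{T,S}$ has rank $|T|$.

(R2) Some multiplier satisfies $\|(\Phi^\top q)_{g_j}\|<1$ for all $j\notin S$.

**Theorem 3.1.** *All critical points are regular in each of the following cases.*

*(a) $\Phi$ is arbitrary, and $b$ lies outside a finite union of proper subspaces determined by $\Phi$.*

*(b) $b=\Phi x+z$ for arbitrary fixed $x$ and $z$, and $\Phi$ lies outside a null set.*

**Remark 3.1.** Part (a) covers every noise vector with a density, including stable, generalized Gaussian and Gaussian mixture noise. Part (b) also covers exactly sparse corruptions with a Gaussian sensing matrix.

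**Proof.** Every critical point has $b_T\in\operatorname{range}\Phi_{T,S}$. If (R1) fails, this confines $b$ to a proper subspace, which proves (a).

For (b), we may assume that all submatrices of $\Phi$ have full rank. Fix $T,S$ such that $\Phi_{T,S}$ has more rows than columns. Unless $x_{S^c}=0$ and $z_T=0$, the vector $\Phi_{T,S^c}x_{S^c}+z_T$ is almost everywhere nonzero. A fixed nonzero vector lies in the range of only a null set of tall matrices. By Fubini's theorem, for almost every $\Phi$ a critical point violating (R1) therefore has $x_{S^c}=0$ and $z_T=0$. Since $\Phi_{T,S}$ is injective, that point is $x$.

At $x$, the multiplier conditions other than $\|(\Phi^\top q)_{g_j}\|\le1$ for $j\notin S$ define an affine set that depends only on the columns in $S$. If it is empty, $x$ is not critical. Otherwise, let $m$ be the infimum over this set of $\max_{j\notin S}\|(\Phi^\top q)_{g_j}\|$, with $\max\emptyset=0$. As $m$ is positively homogeneous of degree one in the remaining columns, $m\ne1$ almost everywhere. If $m>1$, then $x$ is not critical. If $m<1$, then (R2) holds. □

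## 4 Algorithm

The following is the algorithm of [3, Section 4A].

> **Algorithm 1: Block-$L_p$-ADM without smoothing**
>
> Fix $\alpha>0$, $\rho>\|\Phi\|^2$ and $(x^0,y^0)$. For $t=0,1,\dots$, compute
>
> 1. $u^{t+1}\in\arg\min_u\ \frac1\nu\|u\|_p^p+\frac\alpha2\|\Phi x^t-b-u-y^t/\alpha\|^2$;
> 2. $x^{t+1}=\arg\min_x\ f(x)+\frac{\alpha\rho}2\|x-x^t+\rho^{-1}\Phi^\top(\Phi x^t-b-u^{t+1}-y^t/\alpha)\|^2$;
> 3. $y^{t+1}=y^t-\alpha(\Phi x^{t+1}-b-u^{t+1})$.

Ties in the first step may be broken arbitrarily. We use the known primal–dual form of this iteration [15] and its metric [16]. Set
$$s=1/\alpha,\quad r^t=\Phi x^t-b,\quad \zeta^t=r^t-sy^t,\quad v^t=u^{t+1},\quad e^t=sq^t=\zeta^t-v^t.$$
Thus $v^t$ is obtained by thresholding $\zeta^t$. Steps 2 and 3 become
$$\rho\Delta x^t=-\Phi^\top e^t-s\xi^{t+1},\qquad \xi^{t+1}\in\partial f(x^{t+1}), \tag{4.1}$$
$$\zeta^{t+1}=e^t+r^{t+1}+\Delta r^t. \tag{4.2}$$
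With $Z^t=(x^t,e^t)$, these equations read
$$P\Delta Z^t=-F^{t+1},\qquad P=\begin{pmatrix}\rho I&-\Phi^\top\\-\Phi&I\end{pmatrix}\succ0,\qquad F^t=\begin{pmatrix}s\xi^t+\Phi^\top e^t\\ v^t-r^t\end{pmatrix}. \tag{4.3}$$
Put $M=\Phi\Phi^\top/\rho$, so that $0\prec M\prec I$, and write $\|Z\|_P^2=\langle Z,PZ\rangle$. Finally, let
$$V_t=\|\Delta Z^t\|_P,\qquad D_t=\|\Delta Z^t-\Delta Z^{t-1}\|_P,\qquad \Gamma_t=\langle\Delta\xi^t,\Delta x^t\rangle\ge0.$$

## 5 Convergence analysis

**Theorem 5.1.** *Let $0<p<1$. Assume that all groups are singletons or that all critical points are regular. There is $\alpha_0$, independent of the initial value, such that for $\alpha\ge\alpha_0$ every sequence $(x^t,u^t,y^t)$ generated by Algorithm 1 has finite length. Its limit is $(\bar x,\Phi\bar x-b,-q)$, where $\bar x$ is a critical point with multiplier $q$. The sign pattern of $u^t$ is eventually constant.*

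**Remark 5.1.** The condition on $\rho$ is the same as in the convex case [3, Theorem 5.1]. A lower bound on $\alpha$ is necessary whenever $b\ne0$. To see this, fix $x^\circ$ with $\Phi x^\circ=b$. Every critical point satisfies $f(\bar x)\le f(x^\circ)-\langle q,\bar r\rangle\le f(x^\circ)$. As $s\to\infty$, we have $\phi\to\infty$ and $\phi/s\to0$. A limit of the algorithm would then have $\bar r=0$ and $\|\Phi^\top q\|<1$, forcing $\bar x=0$ and $b=0$.

The proof uses three lemmas. Constants depend only on $\Phi,b,\nu,p,\rho$ and the grouping, and $s$ is small in terms of these data.

The first lemma bounds the multipliers. Lower bounds on nonzero entries are familiar for $l_p$ minimizers [17]. Here we need such a bound along the iteration, uniformly in $s$.

**Lemma 5.1.** *There are $\eta,C>0$ with the following property. Every run is bounded and has a set $T$, with complement $U$, such that for all large $t$,*
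$$v_T^t=0,\qquad |v_i^t|\ge\eta\quad(i\in U),\qquad \|q^t\|\le C.$$
*Moreover, the signs of $v_U^t$ are eventually constant.*

**Proof.** By Section 2, (4.1) and (4.2), for $t\ge1$,
$$\|e^t\|+\|\Delta r^t\|+\|r^t-v^t\|+\|\Delta v^t\|\le C\phi. \tag{5.1}$$
Let $Z^\circ=(x^\circ,0)$ with $\Phi x^\circ=b$. Then
$$\langle Z^t-Z^\circ,F^t\rangle=s\langle x^t-x^\circ,\xi^t\rangle+\langle e^t,v^t\rangle\ge s(f(x^t)-f(x^\circ)).$$
By (4.3), the $P$-distance to $Z^\circ$ can increase only at a step that ends in $\{f(x)\le f(x^\circ)\}$. Together with (5.1), this proves boundedness.

For an arbitrary set $T$ with complement $U$, define the Euclidean norm
$$|(r,e)|_T^2=\langle r_T,M_{TT}^{-1}r_T\rangle-2\langle r_T,e_T\rangle+\|e_T\|^2$$
on the coordinates in $T$. It is positive definite because $M_{TT}^{-1}\succ I$. Put
$$E_T(t)=|(r^t,e^t)|_T,\qquad \delta=|(\Delta r^t,\Delta e^t)|_T,\qquad a=\|v_T^{t+1}\|,$$
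and let $\Lambda\ge1+\|q_U^t\|_\infty$. By (4.1), $\Delta r_T^t=-M_{TT}e_T^t+sw$ with $\|w\|\le C\Lambda$. By (4.2), $\Delta e^t-\Delta r^t=r^{t+1}-v^{t+1}$. Expanding the square gives
$$E_T(t+1)^2-E_T(t)^2=-\delta^2+2s\langle r_T^{t+1},M_{TT}^{-1}w\rangle-\frac{2sp}{\nu}\|v_T^{t+1}\|_p^p.$$
The same two relations give $\|r_T^{t+1}\|\le a+C\delta$ and $E_T(t)\le C(a+\delta+s\Lambda)$. The right side above is thus at most
$$-\delta^2+Cs\Lambda(a+\delta)-2spa^p/\nu.$$
If $\Lambda a^{1-p}\le c_0$ for a suitable $c_0>0$, this is at most $-s\Lambda(a+\delta)+C's^2\Lambda^2$. This step requires $p>0$. Under that condition,
$$E_T(t+1)^2\le E_T(t)^2-s\Lambda\big(c_1E_T(t)-C_1s\Lambda\big). \tag{5.2}$$
So there is $C_2$ such that either $E_T^2$ drops by at least $C_1s^2\Lambda^2$, or $E_T(t+1)\le C_2s\Lambda$.

We now choose $T$. By (5.1), there is $C_3$ with
$$E_{T\cup\{i\}}(t)\le C_3\big(E_T(t)+|v_i^t|+\phi\big),\qquad a\le C_3\big(E_T(t)+\phi\big). \tag{5.3}$$
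Set $\eta_{n+1}=1$. For $j=n,\dots,0$, put $\eta'_j=\eta_{j+1}/(2C_3)$ and $\Lambda_j=1+\psi(\eta'_j)$, and choose
$$0<\eta_j\le\eta'_j/2\quad\text{with}\quad\Lambda_j(2C_3\eta_j)^{1-p}\le c_0.$$
Take $s$ so small that $\phi\le\eta_j$ and $C_2s\Lambda_j\le\eta_j$ for every $j$.

Among all pairs $(T,t)$ with $t\ge1$ and $E_T(t)\le\eta_{|T|}$, choose one with $j=|T|$ largest. Such pairs exist, since $T=\emptyset$ is allowed. Maximality and (5.3) give $|v_i^t|\ge\eta'_j$ for $i\in U$. Hence (5.2) applies with $\Lambda=\Lambda_j$, and $E_T(t+1)\le\eta_j$. By induction, these conclusions hold at all later times, and eventually $E_T\le C_2s\Lambda_j$.

From then on, $\|q^t\|\le C$ and $\|v_T^{t+1}\|\le Cs<\phi$. Thus $v_T^{t+1}=0$ by (2.1). The signs on $U$ are constant by (5.1). □

**Lemma 5.2.** *Suppose that $v_T^t=v_T^{t+1}=0$, and that $v_i^t,v_i^{t+1}$ have the same sign and modulus at least $\eta$ for each $i\in U$. Then*
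$$\|\Delta e_U^t\|\le Cs(\|\Delta x^t\|+D_t), \tag{5.4}$$
$$V_t^2+\tfrac12D_t^2+2s\Gamma_t\le V_{t-1}^2+Cs\|\Delta x^t\|^2. \tag{5.5}$$

**Proof.** By (4.3), $\Delta F^t=-P(\Delta Z^t-\Delta Z^{t-1})$. In particular,
$$s\Delta\xi^t+\Phi^\top\Delta e^t=O(D_t),\qquad \Delta v^t=\Delta r^t+O(D_t). \tag{5.6}$$
Since $e_U=s\psi(v_U)$, (5.4) follows. Pairing the formula for $\Delta F^t$ with $\Delta Z^t$ gives
$$V_t^2-V_{t-1}^2+D_t^2=-2s\Gamma_t-2\langle\Delta e_U^t,\Delta v_U^t\rangle.$$
The last term is at most $Cs(\|\Delta x^t\|^2+D_t^2)$, which proves (5.5). □

The next estimate takes the place of a Lipschitz gradient.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, take $T$ from Lemma 5.1, and put $\mu^t=\Delta e_T^t$ and $R_t=D_t+\sqrt{s\Gamma_t}+s\|\Delta x^t\|$. For all large $t$,*
$$\|\mu^t\|^2\le CR_t(\|\mu^t\|+\|\Delta x^t\|). \tag{5.7}$$

**Proof.** Write $\mu=\mu^t$ and $\tilde x=x^{t+1}+\Delta x^t$. By (4.2), (5.4) and (5.6),
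$$\mu=\Phi_T\tilde x-b_T,\qquad \Phi_T^\top\mu=-s\Delta\xi^t+O(R_t).$$
Let $S_t$ consist of the groups $g$ with $\|x_g^{t+1}\|\ge s$ or $\Delta\xi_g^t=0$. Let $w$ be $\tilde x$ with these groups set to zero. By (2.2),
$$s\|\Delta\xi^t_{S_t}\|\le\sqrt{2s\Gamma_t},\qquad\langle\Delta\xi^t,w\rangle\ge0.$$

Lemma 5.1 gives $\|\mu\|+\|w\|\le Cs$, so $b_T$ is within $Cs$ of $\operatorname{range}\Phi_{T,S_t}$. There are finitely many pairs $(T,S_t)$, so for small $s$ it belongs to that range. Hence $\mu=\Phi_T(w+w')$, where $w'$ is supported on $S_t$ and $\|w'\|\le C(\|\mu\|+\|w\|)$. Therefore
$$\|\mu\|^2=\langle\Phi_T^\top\mu,w+w'\rangle\le CR_t(\|\mu\|+\|w\|).$$
If $\Phi_{T,S_t}$ is surjective, we can instead write $\mu=\Phi_Tw'$ with $\|w'\|\le C\|\mu\|$, and (5.7) follows. Otherwise, it suffices to prove
$$\|w\|\le C(\|\mu\|+\|\Delta x^t\|). \tag{5.8}$$
A singleton $j\notin S_t$ has $x_j^tx_j^{t+1}\le0$, so $|w_j|\le2|\Delta x_j^t|$. This settles the case of singletons.

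Suppose now that all critical points are regular and that (5.8) fails. Then there is a sequence of runs and times, with $s\to0$ and $T,S_t$ fixed, such that $\Phi_{T,S_t}$ is not surjective and
$$\|\mu\|+\|\Delta x^t\|=o(\|w\|)=o(s).$$
By (4.1), $\xi^{t+1}+\Phi^\top q^t\to0$. Using (5.1) and $\langle q^t,v^t\rangle\ge0$, we get
$$f(x^{t+1})=-\langle q^t,b+r^{t+1}\rangle+o(\|x^{t+1}\|)\le C+o(\|x^{t+1}\|).$$
So a subsequence of $(x^{t+1},q^t,\xi^{t+1})$ converges to some $(\bar x,\hat q,\hat\xi)$. The point $\bar x$ is critical with multiplier $\hat q$. Its residual vanishes exactly on $T$, and its support $S$ lies in $S_t$. Thus (R1) fails, and some multiplier $\bar q$ satisfies (R2).

Put $\bar\xi=-\Phi^\top\bar q$. The vector $\bar q-\hat q$ is supported on $T$, and $\hat\xi-\bar\xi$ vanishes on $S$. Since $\xi^{t+1}\to\hat\xi$,
$$\sum_{j\notin S}\big(1-\|\bar\xi_{g_j}\|-o(1)\big)\|x_{g_j}^{t+1}\|\le\langle\hat\xi-\bar\xi,x^{t+1}-\bar x\rangle=\langle(\bar q-\hat q)_T,\mu-\Delta r_T^t\rangle.$$
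It follows that $\|w\|=O(\|\mu\|+\|\Delta x^t\|)$, a contradiction. □

**Proof of Theorem 5.1.** Take $T$ from Lemma 5.1 and $t$ large. Define
$$\mathcal L(x,\lambda)=f(x)+\frac1\nu\|\Phi_Ux-b_U\|_p^p+\langle\lambda,\Phi_Tx-b_T\rangle,\qquad\mathcal L_t=\mathcal L(x^t,q_T^t).$$
The function $f$ is convex, and the fidelity is concave on the orthant containing $r_U^t$ and $r_U^{t+1}$. Hence (4.1) and (4.2) give
$$\begin{aligned}s\Delta\mathcal L_t&\le-\rho\|\Delta x^t\|^2+s\langle\psi(r_U^t)-\psi(v_U^t),\Delta r_U^t\rangle+\langle\mu^t,\mu^t-\Delta r_T^t\rangle\\&\le-\tfrac\rho2\|\Delta x^t\|^2+C_4\|\mu^t\|^2+Cs^2V_{t-1}^2.\end{aligned}$$
By (5.7) and Young's inequality,
$$(C_4+1)\|\mu^t\|^2\le\tfrac\rho8\|\Delta x^t\|^2+C_5(D_t^2+s\Gamma_t+s^2\|\Delta x^t\|^2).$$
Put $X^t=(x^t,q_T^t,\Delta Z^{t-1})$ and $\Psi(x,\lambda,Z)=s\mathcal L(x,\lambda)+(2C_5+2)\|Z\|_P^2$. Adding $2C_5+2$ times (5.5), we obtain for small $s$
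$$\Psi(X^{t+1})-\Psi(X^t)\le-\tfrac\rho4\|\Delta x^t\|^2-\|\mu^t\|^2-D_t^2+Cs^2V_{t-1}^2.$$
By (5.4), $V_t+V_{t-1}\le C(\|\Delta x^t\|+\|\mu^t\|+D_t)$, so the last term can be absorbed. For fixed small $s$, this is the first condition of Lemma 2.1.

A subgradient of $\Psi$ at $X^{t+1}$ is
$$\Big(s\xi^{t+1}+\Phi^\top e^{t+1}+s\Phi_U^\top\big(\psi(r_U^{t+1})-\psi(v_U^{t+1})\big),\ \ sr_T^{t+1},\ \ (4C_5+4)P\Delta Z^t\Big).$$
It is $O(V_t)$ by (4.3), which gives the second condition. The function $\Psi$ is continuous and definable, and $X^t$ is bounded. Hence $\sum_tV_t<\infty$.

Thus $Z^t$ has finite length and $\sum_t\|F^t\|<\infty$, so the limit is critical. The claims about $u^{t+1}=v^t$ and $y^{t+1}=-q^t-\Delta r^t/s$ follow. □

## 6 Examples of non-convergence

### 6.1 The case $p=0$

**Theorem 6.1.** *Let $p=0$ and $n=N=6$, let all groups be singletons, and fix $\rho,\nu>0$. There is a nonempty open set of data $(\Phi,b)$, with $\Phi$ invertible and $\|\Phi\|^2<\rho$, having the following property. For a set of $\alpha$ of positive density in $(0,\infty)$, Algorithm 1 has an attracting periodic orbit on which $x^t$ is not constant.*

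**Remark 6.1.** On this orbit, one residual drifts down to the threshold. Three residuals are then thresholded in turn, for one step each, and together these steps push the first one back out.

**Proof.** *Step 1: reduction.* Suppose that $\Phi^{-1}b$ has positive entries. Near this point, $\xi=\mathbf 1$. Put $\bar q=-\Phi^{-\top}\mathbf 1$ and suppose $\bar q_1>0$. Set
$$\pi=\bar q/\bar q_1,\qquad\epsilon=\bar q_1s/\sigma=\bar q_1\sqrt{\nu/(2\alpha)}.$$
After dividing $r,e,\zeta$ by $\sigma$, the iteration is
$$\Delta r^t=-M(e^t-\epsilon\pi),\qquad \zeta^t=\tilde r^t+e^{t-1},\qquad \tilde r^t=2r^t-r^{t-1}, \tag{6.1}$$
with $e_i=\zeta_i$ when $|\zeta_i|<1$ and $e_i=0$ when $|\zeta_i|>1$. A solution on which $r$ is bounded independently of $\alpha$ keeps $x^t$ within $O(\sigma)$ of $\Phi^{-1}b$. For large $\alpha$, it is therefore a run of Algorithm 1.

*Step 2: the data.* Let
$$A=\begin{pmatrix}2&0&-4\\0&0&0\\-4&0&8\end{pmatrix}\succeq0,\qquad B=\begin{pmatrix}4&4&1\\4&28&7\\1&7&2\end{pmatrix}\succ0.$$
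For small $\delta>0$, take $\pi=(1,1-\delta^2/2,1-\delta^2/2,0,0,0)$ and
$$M=\begin{pmatrix}\delta^2(A+B+\delta I)&\delta\sqrt{1-\delta}\,B^{1/2}\\ \delta\sqrt{1-\delta}\,B^{1/2}&(1-\delta)I\end{pmatrix}.$$
Schur complements show that $0\prec M\prec I$. These values are realized by $\Phi=\sqrt\rho M^{1/2}O$ and $b=\Phi\mathbf 1$, where the orthogonal matrix $O$ sends $\mathbf 1$ to a negative multiple of $M^{1/2}\pi$.

Put $J=\{1,2,3\}$ and $J'=\{4,5,6\}$. Impose $e_{J'}=\zeta_{J'}$, and regard $e_J$ as an input. Let $\hat e=e-\epsilon\pi$, let $w$ be the one-step delay, and put $\omega=w(2-w)$. Then (6.1) is solved by
$$\hat e_{J'}=-\omega\big(I-\omega(I-M_{J'J'})\big)^{-1}M_{J'J}\hat e_J,\qquad \tilde r_J=\text{const}-K(w)\hat e_J,$$
where
$$K(w)=\sum_{t\ge1}K_tw^t=\frac{\omega}{1-w}\Big[M_{JJ}-\omega M_{JJ'}\big(I-\omega(I-M_{J'J'})\big)^{-1}M_{J'J}\Big].$$
An eigenvalue $m$ of $M_{J'J'}$ contributes poles of modulus $(1-m)^{-1/2}>1$. Hence $K_t$ converges geometrically and is continuous in $M$, uniformly in $t$. For our matrix,
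$$\delta^{-2}K(w)=(2w+w^2+w^3+\cdots)(A+\delta I)+\frac{2w-3w^2+w^3}{1-\delta\omega}B.$$
Up to $O(\delta)$, its coefficients are $2(A+B),\ A-3B,\ A+B,\ A,\ A,\dots$.

Let $\mathbf e_i$ be the unit vectors, put $K_t=0$ for $t\le0$, and set $H^t=\sum_{i\in J}\pi_iK_{t-i+1}\mathbf e_i$. Then $H^t=\delta^2(h^t+O(\delta))$ uniformly in $t$, with the following values.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|---|
| $h_1^t$ | **0** | 12 | −2 | −12 | −1 | −1 | −2 |
| $h_2^t$ | 0 | **8** | 44 | −66 | 7 | 7 | 0 |
| $h_3^t$ | 0 | −6 | **7** | −4 | 5 | 6 | 4 |

In particular,
$$h_i^{i-1}-h_i^t\ge1\qquad(t\ge0,\ t\ne i-1,i). \tag{6.2}$$
Fix $\delta$ small. The estimates above persist on a neighborhood of $(\Phi,b)$, which is our open set. On it, $\kappa=-H_1^\infty=\delta^2(2+O(\delta))>0$.

*Step 3: the orbit.* Suppose that, for a large integer $\ell$,
$$\ell<1/\epsilon<\ell+\kappa/2. \tag{6.3}$$
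These values of $\alpha$ have density $\kappa/2$. For $i\in J$, prescribe $e_i^t=\ell\epsilon\pi_i$ when $t\equiv i-1\pmod\ell$, and $e_i^t=0$ otherwise. Since $\hat e_J$ has mean zero, there is an $\ell$-periodic response. For some $\varrho<1$, it satisfies
$$\tilde r_J^t=\text{const}-\ell\epsilon H^t+t\epsilon H^\infty+O(\varrho^\ell),\qquad0\le t<\ell.$$
Choose the free constant so that $\tilde r_i^{i-1}=\ell\epsilon\pi_i$ exactly. We check the thresholding rule in every case.

- On $J'$, $\zeta_i=e_i=O(\delta+\epsilon)$, so $|\zeta_i|<1$.
- For $i\in J$, $\zeta_i^{i-1}=e_i^{i-1}\in(0,1)$ and $\zeta_i^i=2+O(\delta^2+\epsilon)>1$.
- For $i=2,3$ at all other times, (6.2) and $h_i^\infty\ge0$ give $\zeta_i^t\ge1+\delta^2(\frac12-O(\delta))-O(\epsilon)>1$.
- For $i=1$ and $2\le t\le\ell/4$, the same lower bound follows from (6.2) and $h_1^\infty=-2$.
- For $i=1$ and $\ell/4<t<\ell$, (6.3) gives $\zeta_1^t=\ell\epsilon+(\ell-t)\epsilon\kappa+O(\varrho^{\ell/4})\ge(\ell+\kappa)\epsilon-o(\epsilon)>1$.

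So this is a periodic run. As $\hat e\not\equiv0$, the sequence $x^t$ is not constant.

*Step 4: attraction.* All the threshold inequalities are strict. Let primes denote differences between a nearby run and the periodic one. While their thresholding patterns agree, $\xi'=0$ and $\langle e',v'\rangle=0$. Then (4.3) gives
$$\|Z'^{\,t+1}\|_P^2=\|Z'^{\,t}\|_P^2-\|\Delta Z'^{\,t}\|_P^2.$$
Hence the patterns agree forever, and $\Delta Z'\to0$. By (4.3), $e'\to0$ and $v'-r'\to0$. Each coordinate of $v'$ vanishes at least once per period, so $r'\to0$ as well. □

### 6.2 Groups of size two

**Theorem 6.2.** *For every $0<p<1$, there are $\nu$, $b$, an invertible $\Phi$ and groups of size at most two with the following property. For every $\rho>\|\Phi\|^2$ and every sufficiently large $\alpha$, Algorithm 1 has a bounded run in which the sign pattern of $u^t$ is constant but $x^t$ does not converge.*

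**Remark 6.2.** The data do not depend on $\alpha$. Appending zero columns makes the example underdetermined. By Theorem 5.1, no such example exists for singletons.

The construction places a limit cycle near a critical point that is not regular. The proof is given in the Appendix.

## 7 Conclusions

For $0<p<1$, the iteration designed for the convex model converges without smoothing on almost all data, provided the penalty is large. The exceptional set is empty for the $l_1$ regularizer and can be nonempty for groups. At $p=0$, convergence fails on an open set. We have not given a numerical value for the data-dependent threshold $\alpha_0$. As in [3], the limit is guaranteed to be critical, and need not be a global minimizer.

## Appendix

We state two auxiliary results, prove them, and then prove Theorem 6.2.

**Lemma A.1.** *Let $\Pi$ be a polynomial of degree at most four on $\mathbb R^4$ with $\nabla^2\Pi(0)\succ0$. There are finitely many affine maps $\mathcal A_j$ into $\mathbb R$ or $\mathbb R^2$, with $\mathcal A_j(0)\ne0$, such that*
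$$\sum_j\|\mathcal A_j(Y)\|=\mathrm{const}+\Pi(Y)+O(\|Y\|^5).$$

Next, put
$$W=-\tfrac12m(\lambda^2+\theta^2)+d\lambda\theta+\tfrac12(m^2-d^2)+\beta\theta^4.$$
The vector field $G=(-W_m,-W_d,W_\lambda)$, with parameter $\theta$, defines the system
$$\dot m=\tfrac12(\lambda^2+\theta^2)-m,\qquad\dot d=d-\theta\lambda,\qquad\dot\lambda=\theta d-m\lambda. \tag{A.1}$$

**Lemma A.2.** *There are $\beta$ and $0<\theta_1<\theta_2$ with the following property. For $\theta$ in a neighborhood of $[\theta_1,\theta_2]$, (A.1) has a smooth family of exponentially stable periodic orbits $O_\theta\subset\{|d|<m\}$. The time average of $W_\theta$ is positive on $O_{\theta_1}$ and negative on $O_{\theta_2}$.*

**Proof of Lemma A.1.** Modulo constants, the fourth-order Taylor polynomials of such sums form a convex cone. It contains all linear forms, through $|1+a\cdot Y|$.

Let $\chi(w)=\sqrt{1+w^2}$, so that $\chi''''(w)=(12w^2-3)(1+w^2)^{-7/2}$. Consider $\chi(w_0+ka\cdot Y)$ with its linear part removed. Dividing by $k^4$ and letting $k\to\infty$, with $w_0=0$ and $w_0=1$, shows that $\pm(a\cdot Y)^4$ lie in the closure of the cone. Dividing by $k^3$ with $w_0=\pm1/2$ gives $\pm(a\cdot Y)^3$. Dividing by $k^2$ and letting $k\to0$ gives $(a\cdot Y)^2$.

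Powers of linear forms span the homogeneous polynomials, so $\Pi$ is interior to the closure. A convex set in finite dimension has the same interior as its closure. □

**Proof of Lemma A.2.** The equilibrium $(\theta^2/2,0,0)$ has the eigenvalue $-1$ and a pair with sum $1-\theta^2/2$ and product $\theta^2/2$. This pair crosses the imaginary axis transversally at $\theta=\sqrt2$. Put $\tilde m=m-\theta^2/2$ and $k=d-\theta\lambda$. At the crossing,
$$\dot d=k,\qquad\dot k=-d+\tilde m(d-k),\qquad\dot{\tilde m}=\tfrac14(d-k)^2-\tilde m.$$
With $(d,k)=R(\cos\varphi,-\sin\varphi)$, the center manifold and the radial equation are
$$\tilde m=\tfrac14R^2\big(1+\tfrac15\sin2\varphi-\tfrac25\cos2\varphi\big)+O(R^3),\qquad\dot R=-\tfrac12\tilde mR(1+\sin2\varphi-\cos2\varphi).$$
The reduced system has no quadratic terms, and its cubic radial term averages to $-\frac{13}{80}R^3$. The first Lyapunov coefficient is therefore negative. The Hopf theorem [18, Chapters 3 and 5] gives exponentially stable cycles for $\theta$ slightly below $\sqrt2$, shrinking to $(1,0,0)$.

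Let $\langle\cdot\rangle$ denote the average over a cycle. Averaging the derivatives of $\tilde m$, $\tilde m^2$ and $\lambda^2$ gives
$$\langle\lambda^2\rangle=2\langle\tilde m\rangle,\qquad\langle\tilde m\lambda^2\rangle=2\langle\tilde m^2\rangle,\qquad\theta\langle d\lambda\rangle=\langle m\lambda^2\rangle.$$
Hence $\langle W_\theta\rangle/\theta^3=2\langle\tilde m^2\rangle/\theta^4-\frac12+4\beta$. The first term is positive and tends to zero as $\theta\uparrow\sqrt2$. Choose $\theta_1<\theta_2$ so that it is larger at $\theta_1$. Since (A.1) does not involve $\beta$, we can then choose $\beta$ to obtain the required signs. □

**Proof of Theorem 6.2.** *Step 1: the data.* Write $x=(a_1,a_1',a_2,a_2',1+\theta,\hat x)$. The pairs $(a_j,a_j')$ are groups, and $1+\theta$ is a singleton. Put
$$m=a_1+a_2,\quad d=a_1-a_2,\quad m'=a_1'+a_2',\quad d'=a_1'-a_2',\quad Y=(m,d,d',\theta).$$
Take $\nu=p(1-p)/2$ and
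$$Q_0=-m-\theta d'+\tfrac12(m^2-d^2)+\beta\theta^4.$$
At zero, $\nabla^2Q_0\succeq-I$, while $\nu^{-1}\sum_i(1+Y_i)^p$ has Hessian $-2I$. Lemma A.1 thus provides an affine map $\mathcal A$ and a grouping of $\hat x$, with group norm $\hat f$, such that
$$Q(Y):=1+\theta+\hat f(\mathcal A(Y))+\frac1\nu\sum_{i=1}^4(1+Y_i)^p=\mathrm{const}+Q_0(Y)+O(\|Y\|^5).$$
Define $\Phi$ and $b$ by
$$\Phi x-b=(r_0,\hat r,r_U)=(m',\ \hat x-\mathcal A(Y),\ \mathbf 1+Y).$$
Then $\Phi$ is invertible, and its first row $\Phi_0$ is orthogonal to the others. Let $T$ index $(r_0,\hat r)$, and parametrize $\{r_T=0\}$ as $\bar x+\Xi Y$.

Appending two singletons $1\pm a\cdot Y$ to $\mathcal A$ changes $Q$ near zero only by a constant, and adds $2aa^\top$ to $\Xi^\top\Xi$. We may therefore arrange $\Xi^\top\Xi=\gamma I$.

From now on, define $Y=(m,d,d',\theta)=\gamma^{-1}\Xi^\top(x-\bar x)$. This differs from the earlier definition by $O(\|\hat r\|)$. Let $\lambda=q_0$, and put
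$$\varepsilon=\frac s{\sqrt{\rho\gamma}},\qquad h=\frac s{\rho\gamma},\qquad X=\Big(\frac m{\varepsilon^2},\frac d{\varepsilon^2},\frac\lambda\varepsilon\Big),\qquad\tau=\frac\theta\varepsilon.$$
Fix a compact neighborhood $\Omega$ of $\{(X,\tau):X\in O_\tau,\ \theta_1\le\tau\le\theta_2\}$ on which $|X_2|<X_1$ and $G\ne0$.

*Step 2: one iteration.* Call a time $t$ *admissible* if
$$v_T^t=0,\qquad(X^t,\tau^t)\in\Omega,\qquad|d'^{\,t}|\le s,\qquad V_{t-1}\le Ks^3.$$
The constant $K$ is chosen in Step 3, and $O$-constants may depend on it.

At an admissible time, $F^t=O(s^3)$. Hence $q^t=O(1)$, $\zeta_T^{t+1}=O(s)$ and $\zeta_U^{t+1}=\mathbf 1+O(s)$. By (2.1), $v_T^{t+1}=0$, and $v_U^{t+1}$ is the unique solution near $\mathbf 1$ of $v+s\psi(v)=\zeta_U^{t+1}$. The step is thus single-valued and continuous. Lemma 5.2 gives
$$V_t^2+\tfrac12D_t^2\le(1+Cs)V_{t-1}^2. \tag{A.2}$$
In particular, $V_t$ and $E_t:=s^4+D_t$ are $O(s^3)$.

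Since $\hat f$ is smooth near $\mathcal A(0)$, (5.4) and the $\hat x$-components of (5.6) show that every component of $\Delta e^t$ except $s\Delta\lambda^t$ is $O(E_t)$. Also, $r^{t+1}-v^t=\Delta e^t+O(D_t)$ by (4.3). Therefore
$$\hat r^{t+1}=O(E_t),\qquad v_U^t=\mathbf 1+Y^{t+1}+O(E_t),\qquad s\Delta\lambda^t=m'^{\,t+1}+O(E_t). \tag{A.3}$$

At time $t+1$, both $a_j$ are positive and of order $s^2$. Let $(\chi_j,\chi_j')$ be the unit vector along $(a_j,a_j')$. Multiplying (4.1) by $\Xi^\top$ and by $\Phi_0$ gives
$$\Delta Y^t=-h\Big[\tfrac12(\chi_1+\chi_2,\ \chi_1-\chi_2,\ \chi_1'-\chi_2',\ 0)+\nabla Q_0(Y^{t+1})+O(E_t)\Big] \tag{A.4}$$
and $\chi_1'+\chi_2'=-2\lambda+O(s^2)$. The third component of (A.4) gives $\chi_1'-\chi_2'=2\theta+O(s^2)$. Here and below, $m,d,\lambda,\theta$ are evaluated at time $t$. Consequently,
$$\chi_{1,2}'=\pm\theta-\lambda+O(s^2),\qquad\chi_{1,2}=1-\tfrac12(\theta\mp\lambda)^2+O(s^3).$$
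From $a_j'=a_j\chi_j'/\chi_j$, we get
$$d'^{\,t+1}=m\theta-d\lambda+O(E_t),\qquad m'^{\,t+1}=d\theta-m\lambda+O(E_t). \tag{A.5}$$
Substitution into (A.3) and (A.4) yields
$$\Delta X^t=h\big[G(X^t,\tau^t)+O(E_t/s^3)\big],\qquad\Delta\tau^t=-h\varepsilon^2\big[W_\theta(X^t,\tau^t)+O(E_t/s^3)\big]. \tag{A.6}$$

Suppose that $t-1$ is also admissible. By (A.3), (A.5) and (A.6), the increments of $\theta,d',m',\hat r$ are $O(E_t+E_{t-1})$. The leading terms of $\Delta m,\Delta d,s\Delta\lambda$ are controlled by $\max_\Omega\|G\|$. Thus
$$V_t\le C_0s^3+O(E_t+E_{t-1}), \tag{A.7}$$
where $C_0$ is independent of $K$.

*Step 3: admissibility persists.* Given $(X^0,\tau^0)\in\Omega$, take
$$a_{1,2}=\tfrac12(m\pm d),\qquad a_{1,2}'=a_{1,2}(\pm\theta-\lambda),\qquad\hat x=\mathcal A(Y),$$
$$v^0=(0,0,\mathbf 1+Y),\qquad q^0=(\lambda,-\nabla\hat f(\hat x),\psi(\mathbf 1+Y)),\qquad y^0=(r^0-v^0)/s-q^0.$$
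Thresholding $\zeta^0=v^0+sq^0$ returns $v^0$. With $\xi^0=\nabla f(x^0)$, the vector $\xi^0+\Phi^\top q^0$ has zero $\hat x$-components, and its images under $\Xi^\top$ and $\Phi_0$ are $O(s^2)$. Also, $v^0-r^0=O(s^3)$. Hence $F^0=O(s^3)$.

Define $Z^{-1}=Z^0+P^{-1}F^0$, so that (4.3) holds at $t=-1$. Enlarge $C_0$ so that $V_{-1}\le C_0s^3$, and put $K=3C_0$.

Suppose that the times $0,\dots,t$ are admissible. By (A.2), over any $O(1/s)$ consecutive admissible times,
$$\sum_i D_i^2=O(s^6),\qquad\text{and hence}\qquad h\sum_i E_i/s^3=O(\sqrt s). \tag{A.8}$$
Over $O(s^{-1/2})$ steps, $V$ grows by a factor of at most $1+o(1)$. If $t\le s^{-1/2}$, this gives $V_t\le Ks^3$. Otherwise, (A.8) provides a time $i$ among the last $s^{-1/2}$ with $D_i+D_{i-1}=O(s^{13/4})$. Then $V_i\le2C_0s^3$ by (A.7), and again $V_t\le Ks^3$. Finally, $d'^{\,t+1}=O(s^3)$ by (A.5). Thus admissibility can be lost only by leaving $\Omega$.

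*Step 4: an orbit that never leaves.* By Lemma A.2 and compactness, there are $\varrho,L>0$ with the following property. For $\tau\in[\theta_1,\theta_2]$, every solution of (A.1) starting within $\varrho$ of $O_\tau$ stays a fixed distance inside $\Omega$, and is within $\varrho/2$ of $O_\tau$ at time $L$. Moreover, its integral of $W_\theta$ over $[0,L]$ is at least $1$ when $\tau=\theta_1$, and at most $-1$ when $\tau=\theta_2$.

Divide the iteration into blocks of $\lceil L/h\rceil$ steps. Consider a block that starts with $\tau\in[\theta_1,\theta_2]$ and with $X$ within $\varrho$ of $O_\tau$. By (A.6), (A.8) and the discrete Gronwall inequality, $\tau$ changes by $O(s^2)$ and $X$ follows (A.1) with error $O(\sqrt s)$. For small $s$, the block is admissible and ends within $\varrho$ of the cycle for the new value of $\tau$. If it starts at $\theta_1$, it ends with $\tau<\theta_1$. If it starts at $\theta_2$, it ends with $\tau>\theta_2$.

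Choose $X^0\in O_{\tau^0}$ continuously in $\tau^0\in[\theta_1,\theta_2]$, and observe $\tau$ at the ends of blocks. Consider the initial values for which it first exits this interval to the left, and those for which it first exits to the right. These sets are disjoint and contain $\theta_1$ and $\theta_2$, respectively. Both are relatively open: finitely many blocks depend continuously on $\tau^0$, and a run that exits on one side cannot previously have ended a block at the opposite endpoint. By connectedness, some $\tau^0$ belongs to neither set.

The corresponding run is admissible forever. It is bounded, and its sign pattern is constant. If $x^t$ converged, so would $q^t$ by (4.1), since $\Phi$ is invertible and $f$ is smooth at the limit. Then $D_t\to0$ and $\Delta X^t\to0$, so (A.6) would give $G=O(s)$ at a point of $\Omega$. This is impossible for small $s$. □
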